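# On the Optimal Error under Database Membership Constraints in Differential Privacy Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $k$ databases are queried and nobody can contribute to more than $m$ of them, only $m$ mechanisms need to be composed. The generalized composition experiment of Hartmann, Bindschaedler and West makes such arguments rigorous, but does not say how accurate the answers can then be. We study this question for arbitrary membership constraints, adaptively chosen queries of sensitivity one, and the maximum error over all databases. For a constraint with $N$ maximal membership patterns, we replace the error $O(m\ln k/\varepsilon)$ of composed Laplace mechanisms by $O((m+\ln N\,\ln\ln k)/\varepsilon)$. Every constraint forces error $\Omega((m+\ln N)/\varepsilon)$, and we prove that the iterated logarithm cannot be removed. More precisely, we determine the worst-case error in terms of $k$, $m$ and $\ln N$, up to constant factors, for pure, approximate and Gaussian differential privacy. For a plain bound of $m$ contributions and large $k$, the optimal error is $\Theta\big((\sqrt{m\ln(1/\delta)}+\ln(em)\ln(1/\delta))/\varepsilon\big)$. Our mechanism works online and hides the pattern of an individual among a few random decoy patterns. It extends to priors over patterns and to the composition of arbitrary pure mechanisms.

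**Index Terms:** differential privacy, composition, membership constraints, maximum error

## I. Introduction

Differential privacy (DP) [2] limits what a data release reveals about any one individual, and composition theorems [3] extend this guarantee to many releases. The classic theorems charge every individual for every release. This is wasteful when the releases come from different databases and one person can appear in only some of them.

Hartmann et al. [1] introduced the *generalized composition experiment* (GCE) for this situation. It describes an individual by the set of databases they contribute to, which we call their *pattern*, and it allows the set of feasible patterns to be restricted. The privacy cost of given mechanisms is then the cost of the most expensive feasible pattern.

A data curator, however, can choose the mechanisms and wants all answers to be accurate. The question behind the GCE is therefore how much accuracy a membership constraint can buy. Composing standard mechanisms *multiplies* two costs: the size of a pattern, and a union bound over the databases. We show that a curator who correlates the noise essentially pays a *sum*: the size of a pattern plus the logarithm of the number of patterns.

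**Example.** Each of $k$ clinics publishes a score of sensitivity one. Every patient follows one of $k^{O(1)}$ public treatment pathways. Each pathway visits at most $m$ clinics, and pathways may overlap arbitrarily. Laplace noise, accounted for by the GCE, gives maximum error of order $m\ln k/\varepsilon$. We obtain $O(m/\varepsilon)$ whenever $m\ge \ln k\,\ln\ln k$. This would be optimal even if only $m$ clinics existed. For $m\approx\ln k$ we obtain $O(\ln k\,\ln\ln k/\varepsilon)$ in place of $\ln^2k/\varepsilon$, and for some systems of pathways no mechanism does better.

### A. Summary of Contributions

- After the background in Sec. II, we show in Sec. III that independently randomized mechanisms cannot avoid the multiplicative cost.
- In Sec. IV we give an online mechanism for every membership constraint. Its error is within a factor $O(\ln\ln k)$ of the optimum for that constraint, and within a constant factor in a wide range of parameters (Thm. 1).
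- We prove that our error bound is the best possible in terms of $k$, $m$ and $\ln N$, including its iterated logarithm (Thm. 2).
- Sec. V contains three applications:
  - the optimal error under a contribution bound, for all $k$ and $m$;
  - privacy guarantees that depend on the prior probability of a pattern;
  - a composition theorem for arbitrary pure DP mechanisms in which all of them succeed simultaneously.

## II. Background & Related Work

### A. Background

We identify the bit vectors of [1] with subsets of $[k]=\{1,\dots,k\}$. The GCE with pattern $S$ has $k$ rounds. In round $i$ the adversary, having seen the earlier answers, chooses databases $x_i^0,x_i^1$ that are equal or neighboring, and a real-valued query $q_i$ of sensitivity one. The curator receives $q_i$ and a database $x_i$, which is $x_i^1$ if $i\in S$ and $x_i^0$ otherwise. It returns an answer $y_i$. The view $V^S$ consists of the adversary's coins and the answers.

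We depart from [1] in one respect: the curator may keep secret state between rounds. In our main construction this state is only shared randomness, so the databases never exchange data.

Two views are *$(\varepsilon,\delta)$-close* if the probabilities $P,P'$ that they give to any event satisfy $P\le e^\varepsilon P'+\delta$, in both orders. They are *$\mu$-close* if $P\le\Phi(\Phi^{-1}(P')+\mu)$ in both orders, where $\Phi$ is the standard normal distribution function. The latter is Gaussian DP [4].

A *membership constraint* is a family $\tilde B$ of patterns. Since the adversary may choose $x_i^0=x_i^1$, protecting a pattern also protects its subsets. We therefore assume that $\tilde B$ is closed under taking subsets. We also assume that every database occurs in some pattern.

**Definition 1.** A curator is *$(\varepsilon,\delta)$-private* (or *$\mu$-private*) for $\tilde B$ if $V^S$ and $V^\emptyset$ are $(\varepsilon,\delta)$-close (or $\mu$-close) for every adversary and every $S\in\tilde B$. It is *$\alpha$-accurate* if, for every adversary and pattern,
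$$\Pr\big(\max_i|y_i-q_i(x_i)|\le\alpha\big)\ge 2/3.$$
We write $\alpha_{\varepsilon,\delta}(\tilde B)$ and $\alpha_\mu(\tilde B)$ for the infimum of $\alpha$ over private curators.

By linearity, $(\varepsilon,\delta)$-privacy is exactly hypothesis DP [1] for the empty pattern against all distributions on $\tilde B$. Comparing any two distributions on $\tilde B$, the bounded case of [1], changes our results only by constant factors, by the triangle inequality through $V^\emptyset$.

Throughout, $m$ is the largest size of a pattern and $N$ is the number of maximal patterns. We put
$$\lambda=\ln(eN),\qquad u=\ln(1/\delta),$$
with $u=\infty$ if $\delta=0$. The patterns cover $[k]$, so $\lambda\ge\ln(ek/m)$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ refer to absolute constants.

### B. Related work

**Composition under constraints.** Parallel composition [5], the GCE [1] and composition for general neighborhood relations [6] bound the privacy loss of given mechanisms. They do not optimize the mechanisms.

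**Maximum error.** Without a constraint, the optimal error is $\Theta(\sqrt{k\min\{k,u\}}/\varepsilon)$. The pure case and the lower bounds are due to Hardt and Talwar [7] and Steinke and Ullman [8]. After progress in [8], [9], the approximate case was settled by Dagan and Kur [10] and by Ghazi, Kumar and Manurangsi [11]. The algorithm of [11] needs all queries in advance. That of [10] is online and adds independent bounded noise. Through the GCE it gives error $O(\sqrt{mu}/\varepsilon)$ under any constraint, provided that $u\le m/(\ln^2m\,(\ln\ln m)^4)$. It cannot give pure or Gaussian DP. For $m=1$, the optimal error is the known histogram bound $\Theta(\min\{\ln(ek),u\}/\varepsilon)$; see [12].

We take from [10] the idea of a noise density whose logarithmic slope grows toward the tails. The lower bounds in Thm. 1 follow known lines [7], [8]. Our main new results are the upper bounds in Thm. 1 and the lower bound in Thm. 2.

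**Removing $\delta$.** The purification method of Lin et al. [13] requires $u$ to be at least of the order of the output dimension, which is $k$ here. Borgs et al. [14] extend private algorithms by taking envelopes of discounted likelihoods, and Fitzsimons [15] uses such an envelope for pure query release, with an absolute error that grows with the database size. Our decoys can be read as a soft envelope, indexed by patterns.

## III. Limitations of Independent Noise

Call a curator *stateless* if $y_i$ depends only on $i$, $x_i$, $q_i$ and fresh randomness. Such curators cannot avoid the multiplicative cost.

**Proposition 1.** *Suppose that some distribution on the patterns of size $m$ includes each database with probability $m/k$. Then every stateless, $(\varepsilon,0)$-private, $\alpha$-accurate curator has $2\alpha+1\ge m\ln k/\varepsilon$.*

*Proof.* Let $\varepsilon_i$ be the exact pure DP parameter of round $i$ on the query that counts records. Likelihood ratios multiply, and the adversary chooses the order of each pair. Hence $\sum_{i\in S}\varepsilon_i\le\varepsilon$ for all $S\in\tilde B$, and the average of the $\varepsilon_i$ is at most $\varepsilon/m$.

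The counts $0$ and $d=\lfloor2\alpha\rfloor+1$ have no accurate answer in common. So on count $0$, round $i$ fails with probability at least $\frac23e^{-d\varepsilon_i}$. By independence, the failure probabilities sum to at most $\ln\frac32$. Jensen's inequality now gives $ke^{-d\varepsilon/m}\le1$. ∎

**Example.** Suppose that the maximal patterns are $N$ disjoint blocks. On each block, use noise with density proportional to $e^{-\varepsilon\|z\|_\infty}$, as in [8]. Its norm is Gamma distributed, so the maximum error is $O((m+\lambda)/\varepsilon)$. The difficulty is to obtain a comparable bound when patterns overlap and there are no blocks to treat separately.

## IV. An Optimal Composition Bound

For $w\ge1$, define
$$G(w)=\ln\left(e+\frac{\min\{w,\ \ln(ek/m)\}}{\max\{1,\ w/m\}}\right).$$
Note that $1\le G(w)\lesssim\ln\ln(8k)$.

**Theorem 1.** *Let $0<\varepsilon,\mu\le1$, $0\le\delta\le(\varepsilon/100)^2$ and $w=\min\{u,\lambda\}$. Every membership constraint satisfies*
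$$\sqrt{m\min\{m,u\}}+w\ \lesssim\ \varepsilon\,\alpha_{\varepsilon,\delta}(\tilde B)\ \lesssim\ \sqrt{m\min\{m,u\}}+w\,G(w), \tag{1}$$
$$\sqrt m+\sqrt\lambda\ \lesssim\ \mu\,\alpha_\mu(\tilde B)\ \lesssim\ \sqrt m+\sqrt\lambda\,G(\lambda). \tag{2}$$

For $\delta=0$, the two sides of (1) agree up to a constant whenever $\lambda\lesssim m/\ln\ln(8k)$ or $\lambda\gtrsim m\ln(ek/m)$.

The mechanism uses a family of one-dimensional densities. Fix $a>0$ and an integer $J\ge1$. For integers $j\ge0$ put
$$g_j=\sqrt{aj}+\min\{j,\sqrt a\,j^2\},\qquad h_j=g_j+\sqrt a\,(j-J)_+^2,\qquad t_j=\sum_{l=1}^j\frac1{h_l}.$$
For an integer *cap* $L\ge0$, let $\chi_L$ be the continuous even function that vanishes at $0$, has slope $h_j$ on $(t_{j-1},t_j)$ for $1\le j\le L$, and equals $L$ beyond $t_L$. Let
$$f_L(x)=K_L^{-1}\exp\big(-h_1|x|-\chi_L(x)\big),$$
where $K_L$ is the normalizing constant. Thus $f_0$ is a Laplace density, and larger caps give thinner tails.

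Let $\pi$ be a distribution on the nonempty subsets of $[k]$ with $\pi([k])\ge\frac12$, and let $J^*=\lceil\ln k\rceil+4$.

> **Algorithm 1:** DecoyNoise$(\pi,a,J,R)$
>
> 1. Set $L_i=J^*$ for all $i$.
> 2. Toss a coin with heads probability $1/10$ until it shows tails. For each head, draw a *decoy* $(S,l)$ as follows.
>    - Draw $S\sim\pi$.
>    - Draw $l\in\{0,\dots,\lceil\ln|S|\rceil+4\}$ with probability proportional to $2^l$.
>    - Replace $L_i$ by $\min\{L_i,l\}$ for all $i\in S$.
> 3. Keep the caps secret. In round $i$, draw $Z_i\sim f_{L_i}$ and return $y_i=q_i(x_i)+RZ_i$.

We sketch the upper bounds here. The full proof of Thm. 1 is in Appendices A and B.

*Proof sketch.* Let $\pi$ spread half of its mass uniformly over the maximal patterns. With probability $9/10$ there is no decoy, and the noise has very thin tails. This gives accuracy.

Thin tails threaten privacy when many coordinates of one pattern land where the density is steep. But such an outcome is much more likely if a decoy covers that pattern, and one more decoy costs only about a factor $N$ in prior probability. Bayes' rule turns this into a bound on the slope of the mixture density, valid at *every* outcome and for every pattern. ∎

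### A. Optimality of the Bound

The factor $G$ cannot be improved, whatever the parameters.

**Theorem 2.** *Fix a constraint $\tilde B$ and either $(\varepsilon,\delta)$ or $\mu$ as in Thm. 1. There is a constraint $\tilde B'\supseteq\tilde B$ with the same $k$ and $m$, and with at most $(eN)^4$ maximal patterns, such that respectively*
$$\varepsilon\,\alpha_{\varepsilon,\delta}(\tilde B')\gtrsim\sqrt{m\min\{m,u\}}+w\,G(w)\qquad\text{or}\qquad\mu\,\alpha_\mu(\tilde B')\gtrsim\sqrt m+\sqrt\lambda\,G(\lambda).$$

All lower bounds in Thms. 1 and 2 hold for counting queries, even if the curator sees all databases in advance. The proof of Thm. 2 is in Appendix C.

*Proof sketch.* Arrange the databases in nested regions whose sizes grow doubly exponentially. An individual may contribute to many databases in a small region or to a few databases in a large one. Privacy forces the largest errors in a region to exceed those in a typical subregion by $\Omega(w/\varepsilon)$. These gaps add up over $\Omega(G(w))$ scales, although each individual uses only one scale. ∎

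## V. Applications

### A. The Optimal Error under a Contribution Bound

**Motivation.** The main example of [1] is the constraint $\tilde B_m$ of all patterns of size at most $m$. There, a patient can stay in at most $365$ hospitals per year. The same constraint describes histograms with at most $m$ items per user.

Here $\lambda=\ln\big(e\binom km\big)$, and the constraint cannot be enlarged without changing $m$. Thms. 1 and 2 therefore give the following.

**Corollary 1.** *For $\tilde B_m$, the upper bounds in (1) and (2) are tight up to constant factors for all $1\le m\le k$. In particular,*
$$\alpha_{\varepsilon,0}\asymp\frac{m\ln(ek/m)}\varepsilon,\qquad\alpha_\mu\asymp\frac{\sqrt{m\ln(ek/m)}}\mu,$$
*and, if $k\ge m/\delta$,*
$$\alpha_{\varepsilon,\delta}\asymp\frac{\sqrt{m\ln(1/\delta)}+\ln(em)\ln(1/\delta)}\varepsilon.$$

*Proof.* Only the special cases need checking. For the first two, $m+\lambda\asymp m\ln(ek/m)$ and $G(\lambda)\asymp1$. In the third, $w=u$ and $G(w)=\ln(e+\min\{m,u\})$. For $u\le m$, use $u\ln(m/u)\le\sqrt{mu}$. ∎

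So with many databases, the rate $\sqrt{mu}/\varepsilon$ is attainable exactly when $u\lesssim m/\ln^2(em)$. Dagan and Kur [10] found a barrier at this point for independent, bounded, unimodal noise. Corollary 1 shows that with many databases it applies to every mechanism. For $m=k$, on the other hand, the corollary attains the rate of [11] online, including the small values of $\delta$ that [10] does not cover.

### B. Priors in Place of Constraints

**Motivation.** Hartmann et al. point out that a constraint may only be a reasonable assumption, and they also study priors over patterns. The curator can use a prior without assuming anything about the adversary. Let $\varepsilon_S$ be the smallest $\varepsilon$ for which $V^S$ and $V^\emptyset$ are $(\varepsilon,0)$-close for all adversaries.

**Corollary 2.** *Let $\alpha\ge1$. For every distribution $p$ on nonempty patterns, there is an $\alpha$-accurate curator with*
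$$\varepsilon_S\lesssim\frac{|S|+\ln(1/p(S))}{\alpha}\,\ln\ln(8k)\qquad\text{for all }S\ne\emptyset.$$
*Conversely, for every $\alpha$-accurate curator there is a distribution $p$ with $\varepsilon_S\gtrsim(|S|+\ln(1/p(S)))/\alpha$ for all $S\neq\emptyset$.*

The proof is in Appendix D. For instance, $p$ can put half of its mass on the expected patterns and still satisfy $p(S)\ge\frac12(2k)^{-|S|}$ everywhere. An individual who violates the assumed constraint then keeps the guarantee of the Laplace mechanism, up to the iterated logarithm.

### C. Composing Arbitrary Mechanisms

**Motivation.** A release may be a selected item or a trained model instead of a number. Suppose that in round $i$ the adversary supplies an $\varepsilon_0$-DP mechanism $M_i$ and a loss $\ell_i(x,y)$ of sensitivity one in $x$. Suppose also that $\Pr(\ell_i(x,M_i(x))\le0)\ge\frac12$ for all $x$. If each mechanism is run once, half of them may fail.

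**Corollary 3.** *For every constraint there is a curator that is both $(C(m+\lambda)\varepsilon_0,0)$-private and $C\sqrt{m+\lambda}\,\varepsilon_0$-private, and whose outputs satisfy*
$$\max_i\ell_i(x_i,y_i)\le C\ln\ln(8k)/\varepsilon_0$$
*with probability at least $2/3$.*

The proof, in Appendix D, combines Alg. 1 with repeated trials in the spirit of Liu and Talwar [16].

## VI. Conclusions

Two numbers determine the optimal error under a membership constraint up to a factor $O(\ln\ln k)$: the size of its largest pattern and the logarithm of its number of patterns. We have determined the worst-case error in terms of these numbers and $k$, and attained it with an online mechanism that needs only shared secret randomness.

We have not determined the error of every individual constraint up to a constant. The remaining factor depends on more than these parameters. For $m\approx\ln k$, disjoint blocks allow error $O(m/\varepsilon)$ under pure DP, whereas the nested regions of Thm. 2 force $\Omega(m\ln m/\varepsilon)$. Which combinatorial property decides between these cases is open.

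## Appendix A: Analysis of the Decoy Algorithm

**One coordinate.** We have $h_1=g_1\le2\sqrt a$ and $K_0=2/h_1$. Integrating over $[-t_1,t_1]$ gives $K_L\ge(1-e^{-2})/h_1\ge K_0/e$.

For $0\le l\le L$, the integrands defining $K_l$ and $K_L$ agree on $[-t_l,t_l]$. Outside this interval, both are at most $e^{-l-h_1|x|}$. Hence
$$\Pr_{Z\sim f_L}(|Z|\ge t_l)\le e^{1-l},\qquad K_l/K_L\le1+e^{1-l}. \tag{3}$$

The *level* of $x$ under cap $L$ is $n=j$ if $t_{j-1}\le|x|<t_j$ with $1\le j\le L$, and $n=0$ if $|x|\ge t_L$. By (3), level $j$ has probability at most $e^{2-j}$. Except at finitely many points,
$$-(\ln f_L)'(x)=\operatorname{sgn}(x)(h_1+h_n).$$
Moreover, for every integer $l\ge0$,
$$\ln\frac{f_{\min\{L,l\}}(x)}{f_L(x)}\ge(n-l-1)_+-e^{1-l}. \tag{4}$$
If $L\le l$, this holds because $n\le l$. Otherwise it follows from (3) and $\chi_L(x)-\chi_l(x)\ge(n-l-1)_+$.

**Accuracy.** We claim that
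$$\sum_{j=1}^J\frac1{g_j}\lesssim\frac1{\sqrt a}+\ln\Big(e+\frac J{\max\{1,a\}}\Big). \tag{5}$$
For $a\le1$, use $1/g_j\le1/j+1/(\sqrt a\,j^2)$. For $a>1$, use $g_j\ge\sqrt{aj}$ when $j\le a$ and $g_j\ge j$ otherwise.

The terms with $j>J$ add at most $2/\sqrt a$ to $t_{J^*}$, so the right side of (5) also bounds $t_{J^*}$. By (3), the error of Alg. 1 is at most $Rt_{J^*}$, except with probability at most $\frac1{10}+ke^{1-J^*}\le0.15$.

**The effect of decoys.** Let $\mathbf L=(L_1,\dots,L_k)$ and $F_{\mathbf L}(z)=\prod_if_{L_i}(z_i)$. The noise $Z$ has density $F=\mathbb E F_{\mathbf L}$, which is a finite mixture. Let $n_i$ be the level of $z_i$ under cap $L_i$. We write $\mathbb E_z$ for the expectation over $\mathbf L$ given $Z=z$.

**Lemma 1.** *For every $z$, every $S$ with $\pi(S)>0$ and every integer $l\ge0$,*
$$\mathbb E_z\sum_{i\in S}(n_i-l-1)_+\le C(1+|S|e^{-l})+\ln\frac1{\pi(S)}.$$

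*Proof.* Let $l_S=\lceil\ln|S|\rceil+4$. The left side is nonincreasing in $l$, and $|S|e^{-l_S}\le1$. So we may assume $l\le l_S$.

The event that there is a first decoy and that it equals $(S,l)$ has probability
$$\rho\ge\tfrac1{10}\,\pi(S)\,2^{l-l_S-1}.$$
Given this event, the remaining decoys are distributed like the whole original list. Let $\mathbf L'$ be obtained from $\mathbf L$ by applying one extra decoy $(S,l)$. It follows that $F(z)\ge\rho\,\mathbb EF_{\mathbf L'}(z)$. By Bayes' rule,
$$\mathbb E_z\frac{F_{\mathbf L'}(z)}{F_{\mathbf L}(z)}=\frac{\mathbb EF_{\mathbf L'}(z)}{F(z)}\le\frac1\rho.$$
Jensen's inequality and (4) give
$$\mathbb E_z\sum_{i\in S}(n_i-l-1)_+\le|S|e^{1-l}+\ln(1/\rho).$$
Finally, $l_S-l+1\le e^{l_S-l}\le e^5|S|e^{-l}$. ∎

**Privacy.** Fix the adversary's coins. This loses nothing, since both notions of closeness are preserved under mixtures. In the two experiments being compared, the true answers in round $i$ are then functions $q_i^0$ and $q_i^0+v_i$ of $y_1,\dots,y_{i-1}$, with $|v_i|\le1$.

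**Lemma 2.** *Let $m,\lambda\ge1$ be any numbers with $ke^{-J}\le m$. Suppose that for every $y$, the support of $v(y)$ lies in some set $S$, possibly depending on $y$, with $|S|\le m$ and $\ln(1/\pi(S))\le\lambda$. Put*
$$\kappa(p)=\sqrt{am\min\{p,m+\lambda\}}+\min\{p,\lambda\}.$$
*Then the two views of Alg. 1 are*

1. *$(\varepsilon,0)$-close if $R\ge C\kappa(\infty)/\varepsilon$;*
2. *$(\varepsilon,\delta)$-close if $\varepsilon\le1$, $0<\delta\le\frac12$ and $R\ge C\kappa(\ln(2/\delta))/\varepsilon$;*
3. *$\mu$-close if $R\ge C\sqrt{am+\lambda}/\mu$.*

*Proof.* For $\theta\in[0,1]$, let $P_\theta$ be the law of the answers when the true values are $q^0+\theta v$. The map from noise to answers is triangular. Hence $P_\theta$ has density $R^{-k}F(z)$, where $z=(y-q^0(y)-\theta v(y))/R$. The logarithmic derivative of this density in $\theta$ is $W/R$, where
$$W=\sum_iv_i\operatorname{sgn}(z_i)\,\mathbb E_z[h_1+h_{n_i}].$$
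Under $P_\theta$, the vector $z$ has density $F$, and $v_i$ is a function of $z_1,\dots,z_{i-1}$. We will show that
$$\|W\|_{L^p(P_\theta)}\lesssim\kappa(p)\qquad(1\le p\le\infty). \tag{6}$$

Let $l_0=\max\{0,\lceil\ln(m/\lambda)\rceil\}$. Call a level *high* if it exceeds $2l_0+2$, and *low* otherwise. Write $W=W_1+W_2$, where
$$W_1=\sum_iv_i\operatorname{sgn}(z_i)\,d_i,\qquad d_i=\mathbb E_z\big[h_1+g_{n_i}\mathbf 1\{n_i\text{ low}\}+\sqrt a\,(n_i-J)_+^2\big],$$
$$W_2=\mathbb E_z\sum_iv_i\operatorname{sgn}(z_i)\,g_{n_i}\mathbf 1\{n_i\text{ high}\}.$$

*The term $W_1$.* Let $S$ be as in the hypothesis. For $2\le j\le J^*$, apply Lemma 1 with $l=j-2$ to $S$ and to $[k]$. Since $ke^{-J^*}\ge e^{-5}$, we obtain
$$\mathbb E_z\#\{i\in S:n_i=j\}\lesssim me^{-j}+\lambda,\qquad\mathbb E_z\#\{i:n_i=j\}\lesssim ke^{-j}.$$
The second bound gives $\mathbb E_z\sum_i(n_i-J)_+^4\lesssim ke^{-J}\le m$.

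We also have $\mathbb E_z\sum_{i\in S}n_i^4\mathbf 1\{n_i\text{ low}\}\lesssim m$. If $\lambda\ge m$, this holds because low levels are at most $2$. If $\lambda<m$, it follows from the first bound and $\lambda(2l_0+2)^5\lesssim m$.

Since $g_j\le2\sqrt a\,j^2$, Jensen's inequality now yields, at every point,
$$\sum_iv_i^2d_i^2\le\sum_{i\in S}d_i^2\lesssim am.$$
By Cauchy–Schwarz, $|W_1|\lesssim m\sqrt a$.

The $d_i$ depend only on $|z_1|,\dots,|z_k|$. Given these absolute values, the signs are independent and uniform, and $v_i$ depends only on earlier signs. The usual exponential supermartingale therefore gives $\mathbb Ee^{\tau W_1}\le e^{Cam\tau^2}$ for all real $\tau$. Together, the two bounds show that
$$\|W_1\|_p\lesssim\sqrt{am\min\{p,m\}}.$$

*The term $W_2$.* A high level $n$ satisfies $n\le2(n-l_0-1)$. So Lemma 1 with $l=l_0$ gives $\mathbb E_z\sum_{i\in S}n_i\mathbf 1\{n_i\text{ high}\}\lesssim\lambda$. Using $g_n\le\sqrt{an}+n$ and Cauchy–Schwarz, we get
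$$|W_2|\lesssim\sqrt{am\lambda}+\lambda.$$
This proves (6) for $p\ge\lambda$.

For $p<\lambda$, condition on the caps, so that the $Z_i$ are independent. Let $\xi_i$ be any odd function of $Z_i$ with $|\xi_i|\le h_1+g_{n_i}$. For $|\tau|\le\frac14$,
$$|\xi_i|\le2\sqrt a\,(1+n_i^2),\qquad|\tau\xi_i|\le1+2a\tau^2+n_i/2.$$
Recall that $\Pr(n_i=j)\le e^{2-j}$. With $\cosh x\le1+x^2e^{|x|}$, we obtain
$$\mathbb Ee^{\tau\xi_i}\le1+Ca\tau^2e^{2a\tau^2}\le e^{(C+2)a\tau^2}.$$
The $v_i$ are predictable, with $|v_i|\le 1$ and $\sum_iv_i^2\le m$. Hence $\mathbb E\exp(\tau\sum_iv_i\xi_i)\le e^{(C+2)am\tau^2}$ for $|\tau|\le\frac14$, and so
$$\Big\|\sum_iv_i\xi_i\Big\|_p\lesssim\sqrt{amp}+p. \tag{7}$$
This bound is uniform in the caps. Since $W_2$ is the conditional expectation of such a sum given $Z$, it obeys the same bound. This completes the proof of (6).

*From moments to privacy.* Fix an event $E$ and let $P(\theta)=P_\theta(E)$. This function is absolutely continuous, with $P'(\theta)=\mathbb E_{P_\theta}[\mathbf 1_EW]/R$ almost everywhere. Hölder's inequality gives
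$$|P'|\le C\kappa(p)\,P^{1-1/p}/R. \tag{8}$$
Taking $p=\infty$ proves the first claim.

For $p=\ln(2/\delta)$ we have $P^{1-1/p}\le e(P+\delta/2)$. With $R$ as in the second claim, $\ln(P+\delta/2)$ is therefore $\varepsilon$-Lipschitz in $\theta$. The claim follows because $(e^\varepsilon-1)\delta/2\le\delta$.

For the third claim, note that $\kappa(p)\lesssim\sqrt{(am+\lambda)p}$. All $P_\theta$ have positive densities, so we may assume $0<P<1$. Let $\rho=\min\{P,1-P\}$, and apply (8) to $E$ or its complement with $p=\ln(e/\rho)$. The standard estimate $\rho\sqrt{\ln(e/\rho)}\lesssim\Phi'(\Phi^{-1}(\rho))$ shows that $\Phi^{-1}(P)$ is $\mu$-Lipschitz in $\theta$. ∎

## Appendix B: Proof of Thm. 1

Put $u'=\min\{m,u\}$ and $\bar w=\max\{w,u'\}=\min\{u,\max\{m,\lambda\}\}$. Both $w$ and $u'$ are at least $1$.

**Upper bounds.** Let $\pi$ put mass $\frac12$ on $[k]$ and spread mass $\frac12$ uniformly over the maximal patterns. Let $J=\lceil\ln(ek/m)\rceil$. Then Lemma 2 applies with the parameters $m$ and $\lambda$ of the constraint.

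For (2), take $a=\lambda/m$ and $R=C\sqrt\lambda/\mu$. Lemma 2 gives privacy, and (5) gives the stated error.

For (1), take $a=w^2/(m\bar w)$. Then $\kappa(\ln(2/\delta))\lesssim w$, also when $\delta=0$. So $R=Cw/\varepsilon$ gives privacy. If $w\ge m$ then $a=w/m$, and otherwise $a<1$. Hence $\max\{1,a\}=\max\{1,w/m\}$, and by (5) the error is at most
$$\frac C\varepsilon\left(\sqrt{m\bar w}+w\ln\Big(e+\frac J{\max\{1,w/m\}}\Big)\right). \tag{9}$$
Since $\sqrt{m\bar w}\le\sqrt{mu'}+w$, this proves (1) when $w\ge\ln(ek/m)$.

It remains to treat $w<\ln(ek/m)$. Then $w=\bar w=u$, because $\lambda\ge\ln(ek/m)$. Keep $a$ and $R$, use no decoys, and set $J$ and all caps equal to $L=\lceil\ln(12em/\delta)\rceil$. Clip each $Z_i$ to $[-t_L,t_L]$.

Fix a pattern $S$. The noise outside $S$ can be counted among the adversary's coins. Without clipping inside $S$, the variable $W$ is a sum of the form in (7), so the argument after (8) gives $(\varepsilon,\delta/2)$-closeness. By (3), clipping inside $S$ changes each view by at most $me^{1-L}\le\delta/12$ in total variation. Hence the curator is $(\varepsilon,\delta)$-private.

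Its error is bounded by (9) with $J=L\lesssim w+\ln m\le w(1+\sqrt{m/w})$. The logarithm in (9) is then at most $G(w)+C+\sqrt{m/w}$, which proves the upper bound.

**A translation-invariant error law.** For the lower bounds, consider databases of identical records and queries that count them. For $v\in\mathbb Z^k$, let $\|v\|_*=\max_i(v_i)_++\max_i(-v_i)_+$.

**Lemma 3.** *Given an $\alpha$-accurate curator, let $A=\lfloor\alpha+\frac12\rfloor\le2\alpha$ and $Q=\{-A,\dots,A\}^k$. There is a measure $\nu$ on $\mathbb Z^k$ of total mass at most $1$, with $\nu(Q)\ge\frac23$, that has the following property. Let $E$ be finite and let $v\in\mathbb Z^k$ be supported in a pattern $S$. If the curator is $(\varepsilon,\delta)$-private for $S$, then*
$$\nu(E)\le e^{\varepsilon\|v\|_*}\big(\nu(E+v)+\eta\big),\qquad\eta=\frac\delta{e^\varepsilon-1}. \tag{10}$$
*If it is $\mu$-private for $S$, then*
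$$\nu(E)\le\Phi\big(\Phi^{-1}(\nu(E+v))+\mu\|v\|_*\big). \tag{11}$$

*Proof.* Let $M(x)$ be the vector of answers on the count vector $x$, rounded to the nearest integers. Let $\nu_n$ be the law of $M(x)-x$ for $x$ uniform on $\{n+1,\dots,2n\}^k$. Take $\nu$ to be a pointwise limit along a subsequence. Accuracy gives $\nu(Q)\ge\frac23$.

One can pass from $x$ to $x-v$ by $\|v\|_*$ additions or removals of an individual whose pattern lies in $S$. The inequality $P\le e^\varepsilon P'+\delta$ is equivalent to $P+\eta\le e^\varepsilon(P'+\eta)$, which can be iterated. So can the Gaussian inequality. This relates $\Pr(M(x)\in x+E)$ to $\Pr(M(x-v)\in x+E)$ as in (10) or (11).

The averages of these two probabilities over $x$ are $\nu_n(E)$ and $\nu_n(E+v)+o(1)$. The right sides of (10) and (11) are continuous and concave in $\nu(E+v)$. Jensen's inequality and passage to the limit finish the proof. ∎

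Our assumption on $\delta$ gives $\eta\le\delta/\varepsilon\le0.01e^{-u/2}$. We also have $A\ge1$. Otherwise (10) or (11) would give mass more than $\frac16$ to each of the two points $\pm(1,0,\dots,0)$, while the origin has mass at least $\frac23$.

**Counting patterns.** There are $n\ge\max\{N,2^{m-1}\}$ nonempty patterns $S$. The boxes $Q+(2A+1)\mathbf 1_S$ are disjoint from each other and from $Q$, so one of them has mass at most $1/(3n)$. Its shift $v$ satisfies $\|v\|_*\le3A$.

In the Gaussian case, (11) gives
$$3A\mu\ge\Phi^{-1}(2/3)-\Phi^{-1}(1/(3n))\gtrsim\sqrt{m+\lambda},$$
which proves (2).

In the other case, $1/(2n)\le0.83e^{-\max\{m,\lambda\}/2}$, and therefore $1/(3n)+\eta\le\frac23e^{-\bar w/2}$. By (10),
$$A\ge\bar w/(6\varepsilon). \tag{12}$$

**Random signs.** Fix a pattern of size $m$. Let $\sigma$ have independent uniform signs on this pattern and zeros elsewhere, and let $s=\lceil u'/(4\varepsilon)\rceil$.

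The set $E_\sigma=\{z\in Q:\langle z,\sigma\rangle\ge0\}$ has expected mass at least $\frac13$. Every point $z$ of $E_\sigma+s\sigma$ satisfies $\|z\|_\infty\le A+s$ and $\langle z,\sigma\rangle\ge sm$. We average (10) over $\sigma$ and apply Hoeffding's inequality for each fixed $z$. This gives
$$\frac13\le e^{u'/2+2}\left(\exp\Big(-\frac{s^2m}{2(A+s)^2}\Big)+\eta\right).$$
The term with $\eta$ contributes less than $\frac1{12}$. Hence $s^2m/(2(A+s)^2)\le4u'$, and so $A+s\ge\sqrt{mu'}/(12\varepsilon)$.

By (12) and $A\ge1$, we have $s\le3A$. Thus $A\gtrsim\sqrt{mu'}/\varepsilon$. Together with (12), this proves (1). ∎

## Appendix C: Proof of Thm. 2

In the Gaussian case, put $w=\lambda$. If $G(w)$ is at most a sufficiently large absolute constant, take $\tilde B'=\tilde B$ and apply Thm. 1. From now on we assume that $G(w)$ is large. Then $w$ and $k/m$ are large as well.

**The constraint.** Let $m_0=\min\{m,\lceil w\rceil\}$ and $D_l=2^{2^l}$. Let $\mathcal I$ be the set of integers $l\ge2$ with
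$$\frac w{4m}\le\ln D_l\le\min\Big\{\frac w4,\ \frac12\ln\frac km\Big\}.$$
The quantity $\ln D_l$ doubles with each step of $l$. So $\mathcal I$ is an interval, and $|\mathcal I|\ge G(w)-C\ge G(w)/2$.

For $l\in\mathcal I$, put $r_l=\lfloor w/(4\ln D_l)\rfloor$. Then
$$1\le r_l\le m_0,\qquad e^{w/8}\le D_l^{r_l}\le e^{w/4}. \tag{13}$$

Let $l^*=\max\mathcal I$, and consider the first $m_0D_{l^*}^2\le k$ databases. For each $l\le l^*+1$, cut them into consecutive *$l$-blocks* of size $m_0D_l$. An $(l+1)$-block consists of $D_l$ many $l$-blocks. We obtain $\tilde B'$ from $\tilde B$ by adding, for each $l\in\mathcal I$, all sets of at most $r_l$ databases that lie in a single $(l+1)$-block.

One such block contributes at most
$$(em_0D_l^2/r_l)^{r_l}\le e^{m_0+w/2}$$
patterns. There are at most $D_{l^*}^2\le e^{w/2}$ such blocks in total. So $\tilde B'$ has at most $N+e^{2w+1}\le(eN)^4$ maximal patterns, and its largest pattern still has size $m$.

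**One scale.** Take a curator that is private for $\tilde B'$ and $\alpha$-accurate, and let $A,Q,\nu$ be as in Lemma 3. Put $s=\lfloor w/(32\varepsilon)\rfloor$, or $s=\lfloor\sqrt w/(64\mu)\rfloor$ in the Gaussian case. Since $w$ is large, $s\ge1$. For all $S\in\tilde B'$ and all finite $E$,
$$\nu(E)\le e^{w/32}\big(\nu(E+s\mathbf 1_S)+e^{-w/2}\big). \tag{14}$$
In the $(\varepsilon,\delta)$ case, this follows from (10). In the Gaussian case, let $\tau=\mu s\le\sqrt w/64$. The log-likelihood ratio of two unit-variance normal distributions at distance $\tau$ has law $\mathcal N(\tau^2/2,\tau^2)$. It exceeds $w/32$ with probability at most $\exp(-(w/64)^2/(2\tau^2))\le e^{-w/2}$. So (11) implies (14).

For a block $b$, let $H_b(z)$ be the $m_0$-th largest entry of $z$ in $b$. Fix $l\in\mathcal I$ and an $(l+1)$-block $b$, and write $D=D_l$ and $r=r_l$. Define
$$X_b=\{z\in Q:\text{at least }m_0D/2\text{ entries of }z\text{ in }b\text{ exceed }H_b(z)-s\}.$$
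We claim that $\nu(X_b)\le\frac13$.

Let $S$ be the set formed by $r$ independent uniform draws from $b$. Then $S\in\tilde B'$. Let
$$E_S=\{z\in X_b:z_i>H_b(z)-s\text{ for all }i\in S\}.$$
Since $|b|=m_0D^2$, we have $\mathbb E\,\nu(E_S)\ge(2D)^{-r}\nu(X_b)$.

Now let $z\in E_S$ and $z'=z+s\mathbf 1_S$. All entries of $z'$ in $S$ exceed $H_b(z)$, and fewer than $m_0+r\le2m_0$ entries of $z'$ in $b$ do so. Hence $S$ lies among the positions of the $2m_0$ largest entries of $z'$ in $b$, with ties broken by index. For a fixed $z'$, this has probability $(2/D^2)^r$. Therefore $\mathbb E\,\nu(E_S+s\mathbf 1_S)\le(2/D^2)^r$.

By (13), $e^{-w/2}\le D^{-2r}$. Averaging (14) over $S$ and using $D\ge16$, we get
$$\nu(X_b)\le2e^{w/32}(4/D)^r\le2e^{w/32}D^{-r/2}\le2e^{-w/32}\le\tfrac13.$$

**Adding the scales.** Every $l$-block $b'\subset b$ satisfies $H_{b'}\le H_b$. If $H_{b'}(z)>H_b(z)-s$, then $b'$ contains $m_0$ entries above $H_b(z)-s$. For $z\in Q\setminus X_b$, this can happen for fewer than half of the blocks $b'$. So on $Q\setminus X_b$, which has mass at least $\frac13$, the average of $H_{b'}(z)$ over $b'$ is at most $H_b(z)-s/2$.

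Let $\bar H_l$ be the average of $H_b$ over all $l$-blocks. We have shown that
$$\int_Q(\bar H_{l+1}-\bar H_l)\,d\nu\ge s/6\qquad\text{for every }l\in\mathcal I.$$
On $Q$, every $\bar H_l$ lies in $[-A,A]$. Summing over $\mathcal I$ gives $2A\ge|\mathcal I|s/6$.

Thus $\varepsilon\alpha\gtrsim wG(w)$, or $\mu\alpha\gtrsim\sqrt\lambda\,G(\lambda)$ in the Gaussian case. The remaining terms follow from Thm. 1, because $\tilde B\subseteq\tilde B'$. ∎

## Appendix D: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Run Alg. 1 with $a=1$ and $J=\lceil\ln(ek)\rceil$. Let $\pi$ be the equal mixture of $p$ and the point mass at $[k]$. By (5), the error is $O(R\ln\ln(8k))$. Lemma 2, with $m=|S|$ and $\lambda=\ln(e/p(S))$, gives $\varepsilon_S\lesssim(|S|+\ln(1/p(S)))/R$. Choosing $R$ proves the first part.

For the converse, take $\nu$ from Lemma 3. The boxes $Q+(2A+1)\mathbf 1_T$ with $T\ne\emptyset$ have total mass at most $\frac13$. So there is a distribution $p$ with $p(T)\ge3\nu(Q+(2A+1)\mathbf 1_T)$ for all such $T$.

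Since $2A+1\le4\alpha$, inequality (10) gives $p(T)\ge2e^{-4\alpha\varepsilon_S}$ for all nonempty $T\subseteq S$. Taking $T=S$ yields $4\alpha\varepsilon_S\ge\ln(1/p(S))$. Summing over $T$ yields $4\alpha\varepsilon_S\ge|S|\ln2$. ∎

*Proof of Corollary 3.* Let $T=\lceil\log_2(20k)\rceil$ and $n=\lceil C_1(m+\lambda)\rceil$, where $C_1$ is a large constant. Let $\mathcal G$ be the family of all sets
$$\{(i,t)\in[k]\times[T]:i\in S,\ t\le c_i\},$$
where $S$ is a maximal pattern and the integers $0\le c_i\le T$ satisfy $1\le\sum_{i\in S}c_i\le n$. Then $|\mathcal G|\le N2^{m+n}$.

Draw the noise of Alg. 1 on the index set $[k]\times[T]$, with $a=1$, $J=\lceil\ln(ekT)\rceil$ and $R=1/\varepsilon_0$. Let $\pi$ put half of its mass on the full index set and half uniformly on $\mathcal G$. With probability at least $0.85$, all noise values have absolute value at most some $\alpha=O(\ln\ln(8k)/\varepsilon_0)$.

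In round $i$, run $M_i$ repeatedly. Return the output of the first run $t$ whose loss plus $RZ_{i,t}$ is at most $\alpha$. Abort before any run that would exceed $T$ runs in this round, or $n$ runs in total within some maximal pattern.

*Accuracy.* Condition on noise that is bounded by $\alpha$. Every returned output then has loss at most $2\alpha$. Each run is accepted with conditional probability at least $\frac12$, so the numbers of runs are dominated by independent geometric variables $Y_i$ with $\mathbb E(4/3)^{Y_i}=2$. The probability of aborting is at most
$$k2^{-T}+N2^m(3/4)^n\le0.1.$$
The total failure probability is therefore below $\frac13$.

*Privacy.* Reveal all runs and all noisy losses. Fix a pattern, and consider the hybrid experiment in which the mechanisms run on $x_i^0$ while the losses are evaluated on $x_i$.

The experiment with the empty pattern differs from the hybrid only in the loss queries. The randomness of the runs can be counted among the adversary's coins, and unused indices can be given the zero query. By the abort rule, the queries that differ lie in a member of $\mathcal G$. Lemma 2, with both parameters $O(n)$, shows that these two experiments are $(Cn\varepsilon_0,0)$-close and $C\sqrt n\,\varepsilon_0$-close.

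Given the noise, the hybrid and the real experiment differ in at most $n$ adaptively chosen invocations of $\varepsilon_0$-DP mechanisms. By basic composition they are $(n\varepsilon_0,0)$-close. An $\varepsilon_0$-DP mechanism is $\mu_0$-Gaussian DP with
$$\mu_0=2\Phi^{-1}\big(e^{\varepsilon_0}/(1+e^{\varepsilon_0})\big)\lesssim\varepsilon_0,$$
and the adaptive composition of $n$ such mechanisms is $\sqrt n\,\mu_0$-Gaussian DP [4]. Adding the parameters of the two comparisons proves the corollary. ∎
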